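# Model-based clustering with missing not at random data: generic identifiability without a tail ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite mixtures in which the probability that a variable is missing depends on the latent class and on all the variables, observed or not, through a known link. The missingness indicators are conditionally independent, and their slope vectors are linearly independent within each class. For Gaussian components we prove generic identifiability for every link that is a continuous, strictly increasing distribution function, in every dimension and for every number of classes. Only the proportions and the means need to be generic. Uniqueness holds among mixtures with no more classes whose nonzero slope vectors are independent within each class. The result extends to Poisson and mixed Gaussian–Poisson components when the link is Pfaffian, as the logit and probit are. No tail ordering of the classes is assumed. Examples show that the exceptional null set cannot be removed in general, and that count data require some condition on the link.

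## 1 Introduction

Model-based clustering reads a partition of the individuals from a fitted mixture. When values are missing not at random (MNAR), the mechanism that hides them has to be fitted too. The estimated classes are then interpretable only if the observed data separate the mixture from the mechanism. This is delicate when the mechanism depends on both the missing values and the class, since neither is observed.

**Related works on identifiability.** The closest work is that of Sportisse et al. (2021). In their most general model, variable $j$ is missing in class $k$ with probability $\rho_k(y_j)=\rho(\alpha_{kj}+b_{kj}y_j)$. Their Proposition 2 states identifiability for continuous and count data under two assumptions. The marginal mixture must be identifiable, and the classes must be totally ordered so that their marginal densities satisfy
$$\lim_{u\to+\infty}\frac{\rho_l(u)f_{lj}(u)}{\rho_k(u)f_{kj}(u)}=0\qquad(k<l). \tag{1}$$
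This condition descends from Teicher (1963) and has to be checked for each link. Sportisse et al. examine the probit and the logit, and also consider generic identifiability in the sense of Allman et al. (2009).

Miao et al. (2016) treat normal mixtures for a scalar outcome. Their mechanism is common to the classes, or tied to them by known functions, and their tail conditions exclude the logit. Beppu et al. (2022) use covariates and place the mixture on the respondents. Ho et al. (2025) combine variable selection with missingness that depends on the class alone. Morikawa et al. (2026) distinguish certain probit mechanisms from completion-invariant ones in Gaussian mixtures, without identifying the mixture parameters.

**Contributions.** Theorem 1 proves generic identifiability without (1) or any other tail condition. It also enlarges the model: the missingness of a variable may depend on every other variable, including missing ones, with class-specific coefficients. We assume a known link, independent slope vectors and, for counts, a Pfaffian link. No instrument or fully observed variable is needed. The theorem applies with a single variable, and with diagonal or common covariance matrices.

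The conclusion is generic, and Example 1 shows that exceptions exist even under (1). For self-masked probit and Student mechanisms with nonzero slopes, Proposition 3 shows that there are none among mixtures with distinct components.

The proof differentiates a hypothetical family of second decompositions. This idea comes from Terracini's lemma and its use in identifiability (Chiantini and Ottaviani, 2012; Améndola et al., 2018). We combine it with a dimension count of the kind used for modules of differential operators (Coutinho, 1995). The count works whether or not the link satisfies a differential equation, which is why all links can be treated together.

## 2 Missing data in model-based clustering

### 2.1 Mixture model

An individual is a vector $y$ of $d\ge1$ variables. Up to the order of the coordinates, it lies in $\mathcal Y=\mathbb R^{d_1}\times\mathbb N^{d_2}$, where $d_1$ or $d_2$ may be zero. It belongs to class $k\in\{1,\dots,K\}$, written $z_k=1$, with probability $\pi_k>0$.

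Within class $k$, the continuous block is $\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k$ positive definite. The counts are Poisson with means $\lambda_{kj}>0$, independent of each other and of the continuous block. Let $\nu$ be the product of Lebesgue measure on the continuous coordinates and the weights $1/y_j!$ on the counts. The class density with respect to $\nu$ is
$$f(y;\theta_k)=\exp\{\eta_k\cdot y-\tfrac12y^T\Omega_ky-A(\theta_k)\},\qquad \theta_k=(\eta_k,\Omega_k).$$
Here $\Omega_k$ is $\Sigma_k^{-1}$ padded with zeros, and $\eta_k=(\Sigma_k^{-1}\mu_k,\log\lambda_k)\in\mathbb R^d$. For fixed covariances, null sets of $\eta=(\eta_1,\dots,\eta_K)$ correspond to null sets of means.

### 2.2 MNAR mechanisms

The first $m$ variables, $1\le m\le d$, can be missing, and $c_j=1$ indicates that $y_j$ is missing. The $c_j$ are independent given $(y,z)$, with
$$\mathbb P(c_j=1\mid y,z_k=1)=\rho(\alpha_{kj}+\beta_{kj}\cdot y),\qquad\beta_{kj}\in\mathbb R^d. \tag{2}$$
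Write $\psi=(\alpha,\beta)$ and $\vartheta=(\pi,\theta,\psi)$. We call a mechanism, or a parameter,

- *self-masked* if $\beta_{kj}=b_{kj}e_j$ for all $k,j$, where $e_j$ is the $j$th coordinate vector;
- *admissible* if in each class the nonzero members of the family $\beta_{k1},\dots,\beta_{km}$ are linearly independent;
- *of full rank* if in each class all $m$ vectors are linearly independent.

All the mechanisms of Sportisse et al. are self-masked, hence admissible. Their six value-dependent models, MNAR$y^kz^j$, MNAR$yz^j$, MNAR$y^kz$, MNAR$yz$, MNAR$y^k$ and MNAR$y$, have full rank whenever the slopes are nonzero.

Put $G(x)=1-\rho(-x)$ and $\ell_{kj}(y)=-\alpha_{kj}-\beta_{kj}\cdot y$. The observed law determines the missing rates $\mathbb P(c_j=1)$ and the complete-case subdensity
$$F(y;\vartheta)=\sum_{k=1}^K\pi_kf(y;\theta_k)\prod_{j=1}^mG(\ell_{kj}(y)). \tag{3}$$

## 3 Identifiability

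### 3.1 Continuous and count data

A function on $\mathbb R$ is *Pfaffian* if it is a polynomial in $x,g_1,\dots,g_n$, where each $g_i$ is real analytic on $\mathbb R$ and $g_i'$ is a polynomial in $x,g_1,\dots,g_i$. The logit, probit, complementary log-log and Student links are Pfaffian. We assume:

**A1.** The link $\rho$ is a known, continuous, strictly increasing distribution function on $\mathbb R$.

**A2.** If there are count variables, $\rho$ is Pfaffian.

**Theorem 1 (continuous, count and mixed data).** *Assume A1–A2. Fix $K\ge1$, any covariance matrices $\Sigma_1,\dots,\Sigma_K$, and any mechanism $\psi$ of full rank. For Lebesgue-almost every $(\pi,\eta)$, the resulting parameter $\vartheta$ has the following property. If an admissible parameter $\vartheta'$ with $K'\le K$ classes has the same complete-case subdensity and the same $m$ missing rates, then $K'=K$ and $\vartheta'=\vartheta$ up to label swapping.*

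The covariances and the mechanism of $\vartheta'$ are not fixed: they are among the quantities identified. Since those of $\vartheta$ need not be generic, the theorem applies inside submodels that constrain them. This includes the six models above with nonzero slopes, under any covariance structure.

In particular, at these parameters the posterior class probabilities are identified. The observed law also cannot be reproduced with at most $K$ classes by a mechanism that depends on the class alone.

For analytic links, the restriction on the competing slopes disappears if all coordinates are generic.

**Corollary 2 (unrestricted slopes).** *Assume A1–A2 and that $\rho$ is real analytic. For Lebesgue-almost every $\vartheta$ in the $K$-class model (2), every parameter with at most $K$ classes and the same observed law equals $\vartheta$ up to label swapping.*

Both results are proved in Appendix B.

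### 3.2 Can the restrictions be removed?

**Example 1 (the null set).** Take $d=1$ and the logit link. Mix $\mathcal N(0,1)$ and $\mathcal N(b,1)$ in equal proportions, with $b>0$, and use the mechanism $\rho(by-b^2/2)$ in both classes. With $\phi$ the standard normal density,
$$F(y)=\frac{\phi(y)+\phi(y-b)}{2(1+e^{by-b^2/2})}=\frac{\phi(y)}2 .$$
The observed law does not depend on $b$. Yet the marginal mixture is identifiable and (1) holds for every $b$, with $\mathcal N(b,1)$ ranked first. Thus ordering the classes of each parameter does not by itself give identifiability everywhere.

**Example 2 (A2).** Take one Poisson variable, one class, $\alpha,\beta>0$, and the Laplace link, for which $\rho(x)=1-e^{-x}/2$ when $x\ge0$. Then
$$\mathbb P(y=n,c=0)=\tfrac12e^{-(\lambda+\alpha)}(\lambda e^{-\beta})^n/n!.$$
Only $\lambda+\alpha$ and $\lambda e^{-\beta}$ are identified, whatever $\lambda$ is. So A1 alone does not suffice for counts.

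**Example 3 (full rank).** With $d=1$, $K=2$ and zero slopes, $\pi$ and $\alpha$ enter the observed law only through the products $\pi_k(1-\rho(\alpha_k))$. They are not identified for any means. This is the obstruction in Example 7 of Miao et al. (2016).

For some links no genericity is needed. The next statement, proved in Appendix C, complements the probit case considered by Sportisse et al.

**Proposition 3 (probit and Student links).** *Let $\rho$ be the probit link or a fixed Student link. Let $\vartheta$ and $\vartheta'$ be self-masked, with any numbers of classes, each having pairwise distinct components $\theta_k$. If all slopes of $\vartheta$ are nonzero and $F(\cdot;\vartheta)=F(\cdot;\vartheta')$, then $\vartheta'=\vartheta$ up to label swapping.*

## 4 Concluding remarks

For Gaussian mixtures with full-rank mechanisms, generic identifiability places no restriction on the choice of a known link satisfying A1. For counts the choice matters, and Pfaffian links suffice. Theorem 1 does not describe its null set explicitly. It does not cover true mechanisms with dependent slope vectors, proportions fixed in advance, or categorical variables.

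## Appendix A. Preliminary lemmas

Under A1, $G$ is also a continuous, strictly increasing distribution function. An *atom of order $s$*, $0\le s\le m$, is a function on $\mathbb R^d$ of the form
$$h=e^{q}\prod_{j=1}^sG(\ell_j),$$
where $q$ is a quadratic polynomial with negative definite Hessian, and the $\ell_j$ are affine with independent linear parts. The coefficients of $q$ and of the $\ell_j$ range over an open subset of a Euclidean space. *Adapted coordinates* are affine coordinates $x$ on $\mathbb R^d$ with $x_j=\ell_j$ for $j\le s$.

### A.1 Rigidity of atoms

The first lemma uses the finite-difference device from the proof of the Darmois–Skitovich theorem (Kagan et al., 1973). The reflection in it generalizes the logistic sign ambiguity of Miao et al. (2016).

**Lemma 4.** *There is at most one affine bijection $\kappa\ne\mathrm{id}$ of $\mathbb R$ such that $R=\log G-\log G\circ\kappa$ is a polynomial of degree at most two. If it exists, $R$ is nonconstant.*

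*If two atoms $e^q\prod_{j\le m}G(\ell_j)$ and $e^{q'}\prod_{j\le s}G(\ell'_j)$ are equal, then $s=m$. After reordering the $\ell'_j$, there is a set $T$, empty if $\kappa$ does not exist, such that*
$$\ell'_j=\kappa\circ\ell_j\ \ (j\in T),\qquad \ell'_j=\ell_j\ \ (j\notin T),\qquad q'=q+\sum_{j\in T}R\circ\ell_j .$$

*Proof.* Put $L=\log G$. The affine bijections $\kappa$ for which $L-L\circ\kappa$ is a polynomial of degree at most two form a group. If $\kappa$ is increasing, this polynomial tends to $0$ at $+\infty$, so it vanishes and $\kappa=\mathrm{id}$. Hence the group has at most one decreasing element, and for that element $R\to+\infty$ at $+\infty$.

Equality of the atoms means $\sum_jL(\ell_j)-\sum_jL(\ell'_j)=q'-q$. Suppose the linear part of $\ell_1$ is parallel to that of no $\ell'_j$. For each other affine function in this identity, choose a translation that fixes it and increases $\ell_1$ by $1$. Add three more translations that increase $\ell_1$ by $1$.

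Taking differences along all these translations removes every term except $L(\ell_1)$. It follows that $\Delta^nL=0$ for some $n$, where $\Delta$ is the unit difference. Thus $L$ is a polynomial on $\mathbb Z$. This is impossible, since $L<0$ and $L(+\infty)=0$.

The same argument applies to each $\ell_j$. Therefore $s=m$ and, after reordering, $\ell'_j=\kappa_j\circ\ell_j$ for affine bijections $\kappa_j$. Varying one adapted coordinate at a time shows that each $\kappa_j$ belongs to the group. ∎

**Lemma 5.** *Suppose that $h_\tau=h_0+\tau u$, $|\tau|<\varepsilon$, are atoms of one order, with coefficients continuous in $\tau$. Then $u$ is a constant multiple of $h_0$.*

*Proof.* Write $h_\tau=e^{q_\tau}g_\tau$, where $g_\tau$ is the product of the link factors. Let $C_\tau$ be the open cone on which the linear parts of all its affine functions are positive. Fix a small $\tau>0$ such that $C_{-\tau}$, $C_0$ and $C_\tau$ share a nonempty open cone.

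Positivity gives $|u|\le h_0/\varepsilon$, so $h_{\pm\tau}/h_0$ is bounded above and away from zero. On each ray of the common cone, the three products tend to $1$. Thus $q_{\pm\tau}-q_0$ is bounded on each such ray, and is therefore constant. We obtain
$$g_0=ag_\tau+bg_{-\tau},\qquad a,b>0,\quad a+b=1.$$
If the order is zero, we are done.

Otherwise, along every ray outside finitely many hyperplanes, each product tends to the indicator of its cone. The three cones therefore have the same closure and the same facets. Their defining linear forms agree up to order and positive factors. Keeping one adapted coordinate and sending the others to $+\infty$ yields
$$G\circ\kappa_0=a\,G\circ\kappa_++b\,G\circ\kappa_-$$
with increasing affine maps $\kappa_0,\kappa_\pm$.

Suppose $\kappa_+\ne\kappa_-$. By strict monotonicity, $\kappa_0$ lies between them pointwise. So the three maps either have the same slope, or take a common value $v^*$ at a point $x^*$. In the first case, rescale the variable and put $H=G$. In the second, put $x=x^*+e^z$ and $H(z)=G(v^*+e^z)$. In both cases $H$ is bounded, continuous and strictly increasing, and
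$$H(z+\gamma_0)=aH(z+\gamma_+)+bH(z+\gamma_-),\qquad\gamma_+\ne\gamma_-.$$
The Fourier transform of $dH$ is nonzero near $0$. Hence $e^{i\xi\gamma_0}=ae^{i\xi\gamma_+}+be^{i\xi\gamma_-}$ for small $\xi$. For small $\xi\neq0$ the right side has modulus less than $1$, a contradiction.

Thus $g_\tau=g_{-\tau}=g_0$, and $h_\tau$ is proportional to $h_0$. ∎

### A.2 Analytic families

The following selection principle is standard.

**Lemma 6.** *Let $Z$ be the common zero set of a family of real analytic functions on an open subset of $\mathbb R^a\times\mathbb R^b$. If its projection on $\mathbb R^a$ is not null, then $Z$ contains the graph of an analytic map defined on an open box.*

*Proof.* On a connected analytic manifold, such a zero set is a countable union of analytic submanifolds. This is clear if all the functions vanish identically. Otherwise choose one, $f$, that does not. In countably many charts, its zeros are covered by the hypersurfaces $\{\partial^\gamma f=0,\ \nabla\partial^\gamma f\ne0\}$. Restrict the family to their components and use induction on the dimension.

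One of the resulting submanifolds has a non-null projection. By Sard's theorem, the projection is a submersion at one of its points, and so has an analytic local section. ∎

We need two facts about the dependence of an atom on its coefficients. Locally, complete $(\ell_1,\dots,\ell_s)$ by fixed linear forms to adapted coordinates $x=By+b$.

First, for each $\xi\in\mathbb R^d$, the integral $\int e^{\xi\cdot y}h(y)\,dy$ is analytic in the coefficients. Indeed, in the variable $x$ it is the integral of the fixed bounded function $\prod_jG(x_j)$ against a Gaussian function whose coefficients vary analytically.

Second, the same change of variables shows that $h$, viewed as a distribution, is smooth in its coefficients. Denoting a derivative in them by a dot, the chain rule gives
$$\dot h=\dot q\,h+B^{-1}(\dot By+\dot b)\cdot(\nabla h-h\nabla q). \tag{4}$$
By iteration, every derivative of $h$ in its coefficients is obtained by applying to $h$ a differential operator in $y$ with polynomial coefficients.

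### A.3 Spaces of derivatives

Let $\mathbb F=\mathbb R(y_1,\dots,y_d)$ and $V=\mathbb F\otimes_{\mathbb R[y]}\mathcal D'(\mathbb R^d)$. The elements of $V$ are fractions $u/p$ of a real distribution by a nonzero polynomial. A distribution is zero in $V$ exactly when some nonzero polynomial annihilates it. Derivatives act on $V$ by the quotient rule, and multiplication by $e^q$ is an $\mathbb F$-linear bijection. Define
$$W_n(h)=\operatorname{span}_{\mathbb F}\{\partial^\gamma h:|\gamma|\le n\},\qquad W(h)=\bigcup_nW_n(h).$$
For every polynomial $q$, Leibniz's rule gives $W_n(e^qh)=e^qW_n(h)$.

Let $r\ge1$ be the least integer such that the distributions $G,G',\dots,G^{(r)}$ satisfy a nontrivial linear relation with polynomial coefficients. Put $r=\infty$ if there is none. Let $E$ be the set of points at which $G$ is not real analytic. If $r<\infty$, then $E$ is finite, because $G$ solves a regular analytic linear differential equation away from the zeros of the leading coefficient.

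**Lemma 7.** *If $h$ is an atom of order $s$, then in adapted coordinates $W_n(h)$ has the basis*
$$e^q\prod_{j\le s}G^{(\gamma_j)}(x_j),\qquad|\gamma|\le n,\quad 0\le\gamma_j<r.$$
*Hence $\dim W(h)=r^s$ if $r<\infty$, and $\dim W_n(h)=\binom{n+s}s$ if $r=\infty$.*

*Proof.* These tensor products span, since the equation for $G$, when there is one, reduces all derivatives of order at least $r$ to lower ones.

By the definition of $r$, the univariate distributions $x^iG^{(\gamma)}$, with $i\ge0$ and $\gamma<r$, are linearly independent over $\mathbb R$. So are their tensor products with each other and with monomials in $x_{s+1},\dots,x_d$. This excludes any relation with polynomial coefficients. ∎

**Lemma 8.** *Let $w_1,\dots,w_K$ be atoms. For almost every $\eta\in\mathbb R^{Kd}$, the sum of the spaces $e^{\eta_k\cdot y}W(w_k)$ is direct.*

*Proof.* Let $N_k^n$ be the real span of the distributions $y^\delta\partial^\gamma w_k$ with $|\delta|,|\gamma|\le n$. If the sum is not direct, multiplication by a polynomial produces, for some $n$, an identity of distributions
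$$\sum_ke^{\eta_k\cdot y}v_k=0,\qquad v_k\in N_k^n, \tag{5}$$
in which some $v_k$ is nonzero in $V$. Suppose that, for a fixed $n$, this happens on a non-null set of $\eta$.

Paired with test functions, (5) is a linear system in finitely many unknowns whose coefficients are analytic in $\eta$. Its rank is maximal outside a null set. At a point of maximal rank, every solution extends to a local analytic family of solutions, by Cramer's rule.

Choose such a point and a solution with $v_k\neq0$ in $V$. Increase only the first coordinate of $\eta_k$, by $\tau$. We obtain an analytic curve $v(\tau)\in N_k^n$ with $v(0)=v_k$, such that $e^{\tau y_1}v(\tau)$ stays in a fixed finite-dimensional real space. The same space contains all its derivatives
$$e^{\tau y_1}(y_1+\partial_\tau)^iv(\tau),\qquad i\ge0. \tag{6}$$

Choose an $\mathbb F$-linear map $\chi:V\to\mathbb F$ with $\chi(v_k)\ne0$, scaled so that $\chi(N_k^n)\subset\mathbb R[y]$. Then $p(\tau,y)=\chi(v(\tau))$ is a polynomial in $y$ with coefficients analytic in $\tau$. Take $\tau$ at which its degree in $y_1$ reaches its maximum $i_0$. There $(y_1+\partial_\tau)^ip$ has degree exactly $i_0+i$ in $y_1$. The distributions (6) are therefore linearly independent over $\mathbb R$, a contradiction. ∎

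## Appendix B. Proofs of Theorem 1 and Corollary 2

### B.1 Uniqueness of the decomposition into atoms

**Proposition 9.** *Assume A1 and fix atoms $w_1,\dots,w_K$ of order $m$. Put $h_k=t_ke^{\eta_k\cdot y}w_k$. For almost every $(t,\eta)\in(0,\infty)^K\times\mathbb R^{Kd}$, every decomposition of $S=\sum_kh_k$ into at most $K$ atoms consists of the functions $h_1,\dots,h_K$.*

*Proof.* Suppose not. Then for some $K'\le K$ and some orders $s_1,\dots,s_{K'}$, there is another decomposition for a non-null set of $(t,\eta)$.

Equality of the two sums is equivalent to equality of their Laplace transforms. This is a family of analytic equations in $(t,\eta)$ and the coefficients of the competing atoms. The condition that these atoms are not a permutation of the $h_k$ is open. Lemma 6 gives an open box $U$ on which
$$S=\sum_{l=1}^{K'}h'_l(t,\eta). \tag{7}$$
Here the coefficients of the $h'_l$ are analytic in $(t,\eta)$, and the $h'_l$ are nowhere on $U$ a permutation of the $h_k$.

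In Steps 1 and 2 we work at a point of $U$ where the conclusion of Lemma 8 holds. Such points are dense.

*Step 1: $K'=K$, and the sum of the $W(h'_l)$ is direct.* By (4) and (7), $h_k=t_k\partial_{t_k}S\in\sum_lW_1(h'_l)$. Therefore, for all $n$,
$$\bigoplus_kW_n(h_k)\subset\sum_lW_{n+1}(h'_l). \tag{8}$$

If $r<\infty$, Lemma 7 gives
$$Kr^m\le\dim\sum_lW(h'_l)\le\sum_lr^{s_l}\le K'r^m.$$
All these inequalities are equalities. This proves the claim, and also shows that
$$\sum_lW(h'_l)=\sum_kW(h_k). \tag{9}$$

If $r=\infty$, then (8) gives $K\binom{n+m}m\le\sum_l\binom{n+1+s_l}{s_l}$. Letting $n\to\infty$ forces $K'=K$ and $s_l=m$ for every $l$.

Suppose that $\sum_lv_l=0$, with $v_l\in W_{n_0}(h'_l)$ and, say, $v_1\ne0$. Use coordinates adapted to $h'_1$. Lemma 7 identifies $W(h'_1)$ with $\mathbb F[\xi_1,\dots,\xi_m]$, sending the basis element of index $\gamma$ to $\xi^\gamma$. Under this identification, $\partial_{x_j}$ multiplies the top homogeneous part by $\xi_j$, for $j\le m$. Hence the derivatives $\partial^\gamma v_1$, $\gamma\in\mathbb N^m$, are independent over $\mathbb F$.

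Differentiating the relation thus gives $\binom{n+1-n_0+m}m$ independent elements in the kernel of the sum map $\bigoplus_lW_{n+1}(h'_l)\to V$. By (8),
$$K\binom{n+m}m\le K\binom{n+1+m}m-\binom{n+1-n_0+m}m.$$
Dividing by $n^m/m!$ and letting $n\to\infty$ gives $K\le K-1$, a contradiction.

*Step 2: returning from $V$ to distributions.* We find a dense open set $O\subset\mathbb R^d$, independent of $(t,\eta)$, with the following property. If $P$ is a differential operator with polynomial coefficients and $Ph'_l=0$ in $V$, then $Ph'_l=0$ on $O$.

If $r=\infty$, take $O=\mathbb R^d$. Indeed, $Ph'_l$ is a polynomial combination of the basis in Lemma 7, and all its coefficients must vanish.

If $r<\infty$, let $O$ be the complement of the finitely many hyperplanes on which an affine function of some $w_k$ takes a value in $E$. By (9), there is a nonzero polynomial $p$ such that $ph'_l$ is analytic on $O$.

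Suppose that a hyperplane $\{x_j=a\}$, with $a\in E$ and $j\le s_l$, meets $O$, where $x$ is adapted to $h'_l$. Choose a line in the $x_j$ direction, through a point of this intersection, on which $p$ is not identically zero. Restriction to this line shows that $G$ is, near $a$, an analytic function divided by a nonzero polynomial. Being continuous, $G$ is then analytic at $a$, contrary to $a\in E$.

Thus $h'_l$ is analytic on $O$. So is $Ph'_l$, which vanishes there if a nonzero polynomial annihilates it.

*Step 3: dependence on the parameters.* Each of the operators
$$\partial_{t_k}\partial_{t_{k'}},\qquad\sum_kt_k\partial_{t_k}-1,\qquad\partial_{\eta_{ki}}-y_it_k\partial_{t_k}$$
annihilates $S$, and by (4) sends $h'_l$ to a distribution of the form $Ph'_l\in W(h'_l)$. By Steps 1 and 2, it annihilates each $h'_l$ on $O$. This holds at a dense set of points of $U$, and so on all of $U$ by continuity.

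The first two operators give $h'_l=\sum_kt_ku_{lk}(\eta)$ on $O$. Each $u_{lk}$ is a difference quotient of $h'_l$ in $t_k$, so it extends continuously to $\mathbb R^d$. Comparing coefficients of $t$ in the third equation gives $\partial_{\eta_{ki}}u_{lk'}=\mathbf 1_{k=k'}\,y_iu_{lk}$. Since $O$ is dense, we conclude that
$$h'_l(t,\eta)=\sum_kt_ke^{\eta_k\cdot y}v_{lk}\quad\text{on }\mathbb R^d, \tag{10}$$
with continuous functions $v_{lk}$ that do not depend on $(t,\eta)$.

*Step 4: conclusion.* Vary $t_k$ in (10). By Lemma 5, $e^{\eta_k\cdot y}v_{lk}$ is a constant multiple of $h'_l(t,\eta)$.

If $v_{lk}$ and $v_{lk'}$ were both nonzero with $k\neq k'$, they would vanish nowhere. Moreover, $e^{(\eta_k-\eta_{k'})\cdot y}v_{lk}/v_{lk'}$ would be constant in $y$ for every $\eta$ in a box, which is impossible. Hence each sum (10) has exactly one nonzero term.

By (7), $\sum_lv_{lk}=w_k\neq0$, so every index $k$ occurs. Since $K'=K$, it occurs once. The $h'_l$ are therefore a permutation of the $h_k$, a contradiction. ∎

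### B.2 Proof of Theorem 1

*Extension to $\mathbb R^d$.* By continuity, $F(\cdot;\vartheta)=F(\cdot;\vartheta')$ at every point of $\mathcal Y$. Formula (3) defines both sides on $\mathbb R^d$.

If counts are present, we use the theorem of Khovanskii (1991): a Pfaffian function on $\mathbb R$ that is not identically zero has finitely many zeros. Pfaffian functions include exponentials of polynomials, and are stable under sums, products and affine substitutions. By A2, the difference of the two subdensities is thus Pfaffian in each coordinate when the others are fixed. Extending one count coordinate at a time gives equality on $\mathbb R^d$.

*Matching the classes.* Multiply both sides by $e^{-|y|^2}$. Each term of $\vartheta'$ becomes an atom, by admissibility, once its constant link factors are absorbed in $q$. Apply Proposition 9 with
$$w_k=e^{-|y|^2-y^T\Omega_ky/2}\prod_jG(\ell_{kj}).$$
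Its exceptional set is invariant under positive scaling of $t$. The formula $t_k=a\pi_ke^{-A(\theta_k)}$, $a>0$, defines a diffeomorphism $(a,\pi,\eta)\mapsto(t,\eta)$. The exceptional $(\pi,\eta)$ therefore form a null set.

Outside it, $K'=K$ and the terms of (3) agree after relabelling. By Lemma 4, the $\ell'_{kj}$ are a reordering of the $\ell_{kj}$, with those in some set $T_k$ reflected, and
$$\pi'_kf(y;\theta'_k)=\pi_kf(y;\theta_k)e^{R_{k,T_k}(y)},\qquad R_{k,T}=\sum_{j\in T}R\circ\ell_{kj}. \tag{11}$$
In particular, $F$ leaves only finitely many admissible candidates.

*A second null set.* Call $T$ feasible for $k$ if $\Omega_k-\nabla^2R_{k,T}$ is again a padded positive definite matrix as in Section 2.1. Only feasible sets occur in (11), and feasibility does not depend on $(\pi,\eta)$.

For each $k$, consider the finite list of functions
$$e^{R_{k,T}}-1\quad(T\ne\emptyset\text{ feasible}),\qquad G\circ\ell_{ki}-G\circ\ell_{kj}\quad(i\ne j).$$
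None vanishes identically on $\mathcal Y$, because $R_{k,T}$ and $\ell_{ki}-\ell_{kj}$ are nonzero polynomials by full rank. Each such function $\varphi$ is integrable in class $k$ for every $\eta_k$. Its expectation $\mathbb E_k\varphi$ is analytic in $\eta_k$, and is not identically zero by uniqueness of Laplace transforms.

Choose each $\varphi_k$ to be zero or a member of the $k$th list, not all zero. Then
$$\sum_k\pi_k\,\mathbb E_k\varphi_k \tag{12}$$
is an analytic function of $(\pi,\eta)$. It is not identically zero: take $\mathbb E_k\varphi_k\neq0$ for some $k$, and $\pi$ near the $k$th vertex of the simplex. Discard the zero sets of these finitely many functions.

*Removing reflections and reorderings.* Integrating (11) against $\nu$ and summing over $k$ gives
$$\sum_k\pi_k\,\mathbb E_k(e^{R_{k,T_k}}-1)=0.$$
The left side has the form (12), so every $T_k$ is empty. Thus $\pi'=\pi$, $\theta'=\theta$, and $\ell'_{kj}=\ell_{k\sigma_k(j)}$ for some permutations $\sigma_k$.

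Equality of the $j$th missing rates now reads
$$\sum_k\pi_k\,\mathbb E_k\big(G\circ\ell_{k\sigma_k(j)}-G\circ\ell_{kj}\big)=0.$$
The left side again has the form (12). Hence $\sigma_k(j)=j$ for all $k$ and $j$, and $\psi'=\psi$. ∎

### B.3 Proof of Corollary 2

Almost every $\vartheta$ has full rank. Consider the full-rank parameters that share $F$ and the missing rates with an admissible competitor other than a relabelling. They form the projection of a $\sigma$-compact set, hence a measurable set. It is null by Theorem 1 and Fubini's theorem.

For a non-admissible competitor, the Gram determinant of the slopes of some class vanishes. This equation and the equations $F(y;\vartheta)=F(y;\vartheta')$, $y\in\mathcal Y$, are analytic in $(\vartheta,\vartheta')$. Suppose that they can be solved for a non-null set of full-rank $\vartheta$. Lemma 6 then gives an analytic solution $\vartheta\mapsto\vartheta'(\vartheta)$ on a box of such parameters.

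Its image is null in a space of dimension at most $\dim\vartheta$, so its rank is everywhere less than $\dim\vartheta$. On an open subset the rank is constant and the fibres have positive dimension. Every parameter of this open subset then shares $F$ with infinitely many full-rank parameters. On a slice with fixed covariances and mechanism, this contradicts the finiteness noted after (11). ∎

## Appendix C. Proof of Proposition 3

Both links are Pfaffian, so the subdensities agree on $\mathbb R^d$, as in Section B.2. Let $\mathcal G$ be the real span of the functions $G(a+bx)$, $a,b\in\mathbb R$. Let $\mathcal E_d$ be the real span of the $e^q$, with $q$ a polynomial of degree at most two on $\mathbb R^d$. We claim that a real basis of $\mathcal G$ is linearly independent over $\mathcal E_1$.

We use the following observation. A nonempty finite sum $\sum_qe^{q}u_q$, over distinct polynomials without constant term, cannot vanish identically if each $u_q$ is asymptotic at $+\infty$ to a nonzero multiple of a power of $x$. Indeed, the term with the eventually largest $q$ dominates.

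For the Student link with $D$ degrees of freedom, every $u\in\mathcal G$ is analytic on $\mathbb R$. For large $x$ it equals $c+x^{-D}v(1/x)$, with $v$ analytic at $0$. A nonzero $u$ is therefore asymptotic to a nonzero multiple of a power, and the claim follows.

For the probit link, $\mathcal G$ is spanned by $1$ and the functions
$$\Phi(-a-bx)=b^{-1}\phi(a+bx)M_{a,b}(x),\qquad M_{a,b}(x)=\int_0^\infty e^{-ux}e^{-au/b-u^2/(2b^2)}\,du,$$
with $b>0$. The analytic functions $e^{-au/b-u^2/(2b^2)}$ are linearly independent. By Watson's lemma, every nontrivial real combination of $1$ and the $M_{a,b}$ is asymptotic to a nonzero multiple of a power. Absorb the factors $\phi(a+bx)$ in the exponentials and apply the observation. This proves the claim.

Apply the claim to one coordinate at a time, with the others fixed. Products of basis elements in $y_1,\dots,y_m$ are then independent over $\mathcal E_d$. Since the densities $f(\cdot;\theta)$ are linearly independent over $\mathbb R$, the identity between the subdensities splits according to $\theta$. The two mixtures thus have the same components and, after relabelling,
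$$\pi_k\prod_jG(\ell_{kj}(y_j))=\pi'_k\prod_jG(\ell'_{kj}(y_j)).$$
Separating variables shows that $G\circ\ell'_{kj}$ is proportional to $G\circ\ell_{kj}$. Both are then nonconstant with supremum $1$, so they are equal. Hence $\ell'_{kj}=\ell_{kj}$ and $\pi'_k=\pi_k$. ∎

## References

- Allman, E. S., Matias, C., Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Améndola, C., Ranestad, K., Sturmfels, B. (2018). Algebraic identifiability of Gaussian mixtures. *Int. Math. Res. Not.*; arXiv:1612.01129.
- Beppu, K., Choi, J., Morikawa, K., Im, J. (2022). Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508.
- Chiantini, L., Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.
- Coutinho, S. C. (1995). *A Primer of Algebraic D-Modules.* Cambridge University Press.
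- Ho, B. H., Nguyen Chi, L., Nguyen, T., Nguyen, B. T., Hoang, V. H., Drovandi, C. (2025). A unified framework for variable selection in model-based clustering with missing not at random. arXiv:2505.19093.
- Kagan, A. M., Linnik, Yu. V., Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley.
- Khovanskii, A. G. (1991). *Fewnomials.* American Mathematical Society.
- Miao, W., Ding, P., Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* 111, 1673–1683; arXiv:1509.03860.
- Morikawa, K., Kano, Y., Sugasawa, S. (2026). On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.
- Sportisse, A., Marbac, M., Laporte, F., Celeux, G., Boyer, C., Josse, J., Biernacki, C. (2021). Model-based clustering with missing not at random data. arXiv:2112.10425, with its accompanying note and slide presentation. "Proposition 2" follows the numbering of the slides.
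- Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.
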